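# Instance-Wise Capacity of Additive Fine-Tuning with Small ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In additive fine-tuning, a side network changes the labels of $N$ samples and outputs zero on the other $K-N$. In the worst case this takes $\Theta(N)$ ReLU neurons with two layers and $\Theta(\sqrt N)$ with three, and the hard instances place all edited samples on a line. We ask what it costs to edit a *given* set $X$ of $N$ points when the retained samples are arbitrary, and we answer the question for every $X$ and every depth. With two layers the geometry of $X$ is irrelevant: for large $K$, every set costs exactly $3N$ neurons. With three or more layers and any $K\ge 2N$, the cost is $\Theta(\mu(X)+\log N)$, where $\mu(X)\in[1,\sqrt N]$ measures how strongly $X$ concentrates on affine subspaces. For affinely independent points and large $K$, it is $\log_2N+O(1)$. Thus a third layer saves exponentially many neurons in high dimension, and further layers save at most a constant factor.

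## 1 Introduction

The number of neurons needed to memorize a dataset depends on its geometry. A 2-layer ReLU network needs about $N$ neurons for $N$ points on a line, but only $O(\lceil N/d\rceil)$ for $N$ points in general position in $\mathbb R^d$ [Baum, 1988; Bubeck et al., 2020].

Sohn et al. [2024] extended memorization to fine-tuning through the *fine-tuning capacity* (FTC). A frozen model $f$ is replaced by $f+g$. The side network $g$ must apply prescribed corrections $z:X\to\mathbb R$ on a set $X$ of $N$ *edited* points, and leave a set $R$ of $K-N$ *retained* points untouched:
$$
g(x)=z(x)\quad(x\in X),\qquad g(x)=0\quad(x\in R).\tag{1}
$$
They showed that the worst-case cost is $\Theta(N)$ neurons for two layers and $\Theta(\sqrt N)$ for three, uniformly in $K$. Both lower bounds use collinear points.

The sets $X$ and $R$ play different roles in applications. The edited set is small, often smaller than the input dimension, and may well be affinely independent. The retained set is huge and may contain many linear combinations of the edited points. This suggests fixing $X$ and taking the worst case over $R$ only.

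**Definition 1.1 (FTC of a given set).** Let $X\subset\mathbb R^d$ have $N\ge2$ points, and let $K\ge N$. We denote by $m_L(X,K)$ the least $m$ with the following property. For every $R\subset\mathbb R^d\setminus X$ with $|R|\le K-N$ and every $z:X\to\mathbb R$, some ReLU network with at most $L$ layers and at most $m$ neurons satisfies (1).

Our contributions are as follows. Throughout, $\log$ is to base 2.

- **Two layers.** Every set is as hard as a collinear one: $m_2(X,K)=3N$ for all $X$ and all large $K$. Already $K=N^{O(\log N)}$ forces $N$ neurons (Theorem 4.1).
- **Three layers.** We determine $m_3(X,K)$ up to an absolute constant factor for every $X$ and every $K\ge2N$ (Theorem 5.1). For points in general position it is $\Theta(\log N+\min\{N/d,\sqrt N\})$.
- **Independent points.** For affinely independent $X$ we determine $m_3(X,K)$ to within six neurons for every $K$. It never exceeds $\lceil\log N\rceil+6$ (Theorem 5.2).
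- **More layers.** The three-layer bounds hold at every larger depth. From three layers on, fine-tuning a set costs at most a constant times as much as memorizing it, plus $O(\log N)$ (Section 6).

For example, take $4096$ affinely independent edits. A 2-layer side network can be forced to use $12288$ neurons. For three layers, the $K$-independent bound of Sohn et al. is about $665$, while $18$ neurons always suffice.

## 2 Related Works

**Fine-Tuning.** The additive model comes from side-tuning [Zhang et al., 2020]. The closest work is Sohn et al. [2024], which bounds $\max_X m_L(X,K)$. For $K\ge 3N+2$, it places this maximum between $3N$ and $3N+1$ when $L=2$, and between about $\sqrt{6N}$ and $6\sqrt{3N+2}$ when $L=3$. Its lower bounds count linear pieces along one line, which gives only a constant when no three edited points are collinear.

**Memorization.** Yun et al. [2019] memorize arbitrary points with three layers and $O(\sqrt N)$ neurons. Vardi et al. [2022] and Yang and Yang [2026] treat separated points with finitely many labels. Dirksen et al. [2023] give instance-dependent upper bounds for two classes in terms of covering numbers.

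Baum [1988] and Bubeck et al. [2020] isolate $d$ points in a thin slab. This requires that no other sample lie in their affine hull, which an arbitrary retained set can prevent. Our four-neuron selector is a version of their slab, placed around a bent hypersurface.

**Relaxation complexity.** Kaibel and Weltge [2015] asked how many facets a polyhedron needs if its integer points are exactly the vertices of the standard $d$-simplex. Aprile et al. [2022] showed that irrational coefficients help, and Averkov et al. [2026] obtained the optimal order $\log d$. Their result yields an $O(\log N)$ side network when $X$ is the standard simplex and $R$ consists of integer points.

We borrow from this line of work the idea of combining binary codes with generic coefficients. A polyhedron cannot exclude points of the convex hull of $X$, so arbitrary retained sets require a different construction.

## 3 Fine-Tuning Capacity

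An $L$-layer network, $L\ge2$, is a scalar function $A_L\circ\sigma\circ\cdots\circ\sigma\circ A_1$. Here the $A_i$ are affine, $\sigma(t)=\max\{t,0\}$ acts coordinatewise, and the hidden layers are nonempty. We count hidden neurons. As in Sohn et al. [2024], the weights are unrestricted and may depend on $X$, $R$ and $z$.

For nonempty $Y\subset\mathbb R^d$, let $r(Y)=1+\dim\operatorname{aff}(Y)$, and put $r(\emptyset)=0$.

**Definition 3.1.** The *concentration* of $X$ is
$$
\mu(X)=\max_{\emptyset\ne Y\subseteq X}\ \min\left\{\frac{|Y|}{r(Y)},\ \sqrt{|Y|}\right\}.
$$

**Example 1.** Affinely independent sets have $\mu=1$. Collinear sets with $N\ge4$ have $\mu=\sqrt N$. Call $X$ *in general position* if all its subsets of size at most $d+1$ are affinely independent. Such a set has $\mu=\max\{1,\min\{N/(d+1),\sqrt N\}\}$.

The number of retained points enters through
$$
\omega=\omega(N,K)=\max\left\{n\le N:\binom n2\le K-N\right\}.
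$$
We have $\omega\ge\sqrt N$ if $K\ge2N$, and $\omega=N$ if $K\ge\binom{N+1}2$.

**Remark 1.** The quantity $m_L(X,K)$ is nondecreasing in $K$, and $m_L(X,N)$ is the cost of memorizing $X$.

## 4 FTC of 2-layer ReLU Networks

**Theorem 4.1.** *Let $X\subset\mathbb R^d$ be any set of $N\ge2$ points.*

1. *For every finite $R$ disjoint from $X$ and every $z$, some 2-layer network with $3N$ neurons satisfies (1).*
2. *If $z$ has no zero value, there is a set $R$ of at most $4N^{2\lceil\log N\rceil+3}$ points for which every 2-layer network satisfying (1) has at least $N$ neurons.*
3. *If $z$ has no zero value, there is a finite set $R$ for which every 2-layer network satisfying (1) has at least $3N$ neurons.*

*Thus $m_2(X,K)=3N$ for all sufficiently large $K$.*

**Remark 2.** One neuron memorizes an affinely independent set. With two layers, the retained points can therefore raise the cost by a factor of $3N$.

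### 4.1 Proof of Lower Bounds

Since $\sigma(t)=(t+|t|)/2$, a network with $m$ neurons has the form
$$
g=\ell+\sum_{j=1}^m c_j|h_j|,\qquad h_j(x)=w_j\cdot x+b_j,\tag{2}
$$
with $\ell$ affine. We probe it with the functional
$$
E_{p,v}(g)=g(p+v)+g(p-v)-\tfrac12g(p+2v)-\tfrac12g(p-2v).
$$
Clearly $E_{p,v}(\ell)=\ell(p)$. The identity $|a+b|+|a-b|=2\max\{|a|,|b|\}$ gives
$$
E_{p,v}(|h_j|)=\begin{cases}|h_j(p)|&\text{if }2|w_j\cdot v|\le|h_j(p)|,\\[2pt] 0&\text{if }|w_j\cdot v|\ge|h_j(p)|.\end{cases}\tag{3}
$$
These formulas hold in every ordered field.

**Proof of $m\ge N$.** Put $\kappa=\lceil\log N\rceil$. For $p\in X$ and $q\in Q:=X\setminus\{p\}$, let $u_q=\pm(q-p)$, with signs chosen so that some linear functional is positive on every $u_q$. Consider the nonzero vectors
$$
v=\sum_{q\in S}\alpha_qu_q,\qquad S\subseteq Q,\quad 1\le|S|\le\kappa,\quad\alpha\in\{1,\dots,N\}^S.
$$
For each $p$ there are at most $N^{2\kappa}$ of them.

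Define $T_i=T_0(4N^2)^i$ and $\varepsilon_i=1/(2N^2T_i)$. Let $R$ consist of all points $p\pm\varepsilon_iv$ and $p\pm2\varepsilon_iv$ with $0\le i<N^2$. Take $T_0\ge2$ so large that $R\cap X=\emptyset$. Then $|R|\le4N^{2\kappa+3}$.

Suppose (2) satisfies (1) with $m<N$. For each $j$, mark one minimizer of $|h_j|$ on $X$. Let $p$ be an unmarked point. Neurons with $h_j(p)=0$ contribute nothing to $g(p)$ or to $E_{p,v}(g)$, so we ignore them. For the others put
$$
\rho_{jq}=|w_j\cdot u_q|\,/\,|h_j(p)|.
$$
If $q$ is the point marked by $j$, then $\rho_{jq}\le2$.

There are fewer than $N^2$ ratios, so some interval $(T_i,T_{i+1})$ with $i<N^2$ contains none of them. Fix this $i$. The sets $Q_j=\{q:\rho_{jq}\le T_i\}$ are nonempty.

Fix $S\subseteq Q$ with $1\le|S|\le\kappa$. We can choose $\alpha$ so that
$$
|w_j\cdot v|\ge\tfrac12\max_{q\in S}|w_j\cdot u_q|\quad\text{for all }j.
$$
Indeed, fix $j$ and all coordinates of $\alpha$ except the one at a maximizing $q$. At most one value of that coordinate violates the inequality. A uniformly random $\alpha$ therefore fails for some $j$ with probability at most $m/N<1$.

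If $S\subseteq Q_j$, then $\varepsilon_i|w_j\cdot v|\le\varepsilon_iN^2T_i|h_j(p)|=|h_j(p)|/2$. Otherwise $\varepsilon_i|w_j\cdot v|\ge\frac12\varepsilon_iT_{i+1}|h_j(p)|=|h_j(p)|$. Since $E_{p,\varepsilon_iv}(g)=0$, formula (3) gives
$$
\ell(p)+\sum_jc_j|h_j(p)|\,\mathbf 1[S\subseteq Q_j]=z(p)\,\mathbf 1[S=\emptyset]\qquad(|S|\le\kappa),\tag{4}
$$
where the case $S=\emptyset$ is the equation $g(p)=z(p)$.

Define a signed measure $\gamma$ on the subsets of $Q$ by placing mass $\ell(p)$ at $Q$, mass $c_j|h_j(p)|$ at $Q_j$, and mass $-z(p)$ at $\emptyset$. It is nonzero, because no other term is placed at $\emptyset$. Its support has at most $m+2<2^{\kappa+1}$ elements. View it as a measure on $\{0,1\}^Q$. Then (4) says that it annihilates all polynomials of degree at most $\kappa$.

We finish with the standard halving argument. Repeatedly pick a coordinate that is not constant on the remaining support, and fix it to a least frequent value. After at most $\kappa$ steps exactly one support point remains. The indicator of the resulting subcube has degree at most $\kappa$ and is not annihilated by $\gamma$, a contradiction. ∎

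**Proof of $m\ge3N$.** Suppose that $m$ neurons suffice for every finite $R$. We show that $m\ge3N$.

*Step 1: one network for all retained sets.* Take an ultrafilter on the family of finite subsets of $\mathbb R^d\setminus X$ that contains $\{R:x\in R\}$ for each $x\notin X$. Let $\mathbb F\supseteq\mathbb R$ be the corresponding ultrapower. It is an ordered field in which sums, products and absolute values are computed coordinatewise. The weights of the networks for the various $R$ define one function (2), with coefficients in $\mathbb F$, such that
$$
g=z\ \text{ on }X,\qquad g=0\ \text{ on }\mathbb R^d\setminus X.
$$

For $a,b\in\mathbb F$, write $a\preceq b$ if $|a|\le C|b|$ for some real $C$. This is a total preorder. Write $a\prec b$ if $b\preceq a$ fails, and $a\asymp b$ if $a\preceq b\preceq a$. If $a\preceq b\ne0$, then $a-\alpha b\prec b$ for some real $\alpha$, namely the standard part of $a/b$.

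*Step 2: an identity for each subspace.* For $p\in\mathbb R^d$, define the real linear subspace
$$
V_j(p)=\{v\in\mathbb R^d:w_j\cdot v\preceq h_j(p)\}.
$$
For $v\ne0$ and small real $t>0$ we have $E_{p,tv}(g)=0$. By (3),
$$
\ell(p)+\sum_jc_j|h_j(p)|\,\mathbf 1[v\in V_j(p)]=g(p)\,\mathbf 1[v=0],
$$
and this also holds for $v=0$.

Indicators of distinct subspaces are linearly independent. To see this, take a maximal subspace with nonzero coefficient in a relation, and evaluate at one of its points that lies in no other subspace with nonzero coefficient. Hence, for every $p\in\mathbb R^d$ and every subspace $V$,
$$
\ell(p)\,\mathbf 1[V=\mathbb R^d]+\sum_{j:\,V_j(p)=V}c_j|h_j(p)|=g(p)\,\mathbf 1[V=\{0\}].\tag{5}
$$

Say that neuron $j$ *belongs to* $p$ if $V_j(p)=\{0\}$. A neuron belongs to at most one point, because $|h_j(q)|\le|h_j(p)|$ implies $q-p\in V_j(p)$. It remains to show that at least three neurons belong to each $p\in X$.

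*Step 3: each neuron belonging to $p$ selects a line.* For $u\ne0$, put $W_j(u)=\{v\in\mathbb R^d:w_j\cdot v\preceq w_j\cdot u\}$. For fixed $j$ these subspaces are nested.

Let $j$ belong to $p$, and choose $u\neq0$ minimizing $\dim W_j(u)$. We have $w_j\cdot u\ne0$, since $u\notin V_j(p)$. For $v\in W_j(u)$ there is a real $\alpha$ with $w_j\cdot(v-\alpha u)\prec w_j\cdot u$, and minimality forces $v=\alpha u$. So the smallest of these subspaces is a line, $\Lambda_j=\mathbb Ru$.

By (5) with $V=\{0\}$, the terms $c_j|h_j(p)|$ of the neurons belonging to $p$ sum to $z(p)\ne0$. So there is a line $\Lambda=\mathbb Ru$ such that
$$
\sum_{j\in J}c_j|h_j(p)|\ne0,\qquad J=\{j:\ j\text{ belongs to }p,\ \Lambda_j=\Lambda\}.\tag{6}
$$

*Step 4: moving along the line.* Let $q=p+tu$ with $t\ne0$ real and small. Replace $h_j$ by $-h_j$ where necessary so that $w_j\cdot u\ge0$ for all $j$. There are two kinds of neurons.

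- If $u\in V_j(p)$, then $h_j(q)\asymp h_j(p)$, with the same sign. So $V_j(q)=V_j(p)$, and $|h_j(q)|$ is affine in $t$.
- If $u\notin V_j(p)$, then $h_j(q)\asymp w_j\cdot u$ and $|h_j(q)|=\operatorname{sign}(t)\,h_j(q)$. So $V_j(q)=W_j(u)$, which strictly contains $V_j(p)$. It equals $\Lambda$ exactly when $j\in J$.

Every $j\in J$ is of the second kind. Identity (5) at $q$, with $V=\Lambda$, therefore reads
$$
\operatorname{sign}(t)\sum_{j\in J}c_jh_j(p+tu)+\beta(t)=0,
$$
where $\beta$ is a single affine function. Each sign of $t$ gives an identity between affine functions. Subtracting the two shows that $\sum_{j\in J}c_jh_j(p+tu)$ vanishes identically.

For $j\in J$, put $a_j=c_j\,w_j\cdot u$ and $\tau_j=h_j(p)/(w_j\cdot u)$. Together with (6), we have
$$
\sum_{j\in J}a_j=0,\qquad\sum_{j\in J}a_j\tau_j=0,\qquad\sum_{j\in J}a_j|\tau_j|\ne0.
$$
If $|J|\le2$, the two equations force either all $a_j$ to vanish or all $\tau_j$ to coincide. In both cases the third sum is zero. Hence $|J|\ge3$. ∎

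### 4.2 Proof of Upper Bound

Choose a linear functional $t$ that is injective on $X\cup R$, and let $\varepsilon>0$ be smaller than every gap between its values there. For each $p\in X$, use the usual hat function
$$
\frac{z(p)}{\varepsilon}\Big[\sigma\big(t(x-p)+\varepsilon\big)-2\sigma\big(t(x-p)\big)+\sigma\big(t(x-p)-\varepsilon\big)\Big].
$$
The sum of these hats satisfies (1). ∎

## 5 FTC of 3-layer ReLU Networks

**Theorem 5.1.** *For every set $X$ of $N\ge2$ points and every $K\ge N$,*
$$
\max\left\{\frac{\mu(X)}4,\ \log\omega\right\}\ \le\ m_3(X,K)\ \le\ 30\lceil\mu(X)\rceil+\lceil5\log N\rceil .
$$
*Thus $m_3(X,K)=\Theta(\mu(X)+\log N)$ for all $K\ge2N$, with absolute constants.*

**Theorem 5.2.** *If $X$ is affinely independent, then for every $K\ge N$,*
$$
\lceil\log\omega\rceil\le m_3(X,K)\le\lceil\log\omega\rceil+6 .
$$

**Remark 3.** Fix a budget of $m$ neurons and let $K$ be large. Three layers can fine-tune every affinely independent set of at most $2^{m-6}$ points, and no set of more than $2^m$ points. Two layers can fine-tune no set of more than $m/3$ points.

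Theorem 5.1 and Example 1 give the following.

**Corollary 5.3.** *If $X\subset\mathbb R^d$ is in general position and $K\ge2N$, then*
$$
m_3(X,K)=\Theta\big(\log N+\min\{N/d,\ \sqrt N\}\big).
$$

For large $d$, the cost is logarithmic up to $N\approx d\log d$, and of order $N/d$ up to $N\approx d^2$. The worst-case rate $\sqrt N$ applies only beyond that point.

### 5.1 Proof of Lower Bounds

Both arguments apply to networks of any depth.

**Proof of $m\ge\log\omega$.** Choose $\omega$ points of $X$. On the open segment between each pair, put one point outside $X$ into $R$. Let $z\equiv1$.

The *activation pattern* of an input records which neurons have positive preactivation. The inputs with a given pattern form a convex set on which $g$ is affine. If two chosen points shared a pattern, $g$ would equal $1$ at the retained point between them. Hence $2^m\ge\omega$. ∎

**Proof of $m\ge\mu(X)/4$.** Let $Y$ attain the maximum in Definition 3.1, and put $r=r(Y)$. Consider a network with hidden widths $m_1,\dots,m_k$ of sum at most $m$. Its restriction to $\operatorname{aff}(Y)$ is described by
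$$
m_1r+\sum_{i=2}^k m_i(m_{i-1}+1)+m_k+1\ \le\ 3mr+\frac{m^2}4
$$
parameters. Here $\sum_i m_{i-1}m_i$ is bounded by the total width of the odd layers times that of the even layers.

If $m<\mu(X)/4$, this count is less than $\frac34|Y|+\frac1{64}|Y|<|Y|$. The map from parameters to outputs in $\mathbb R^Y$ is locally Lipschitz, so its image has measure zero. There are finitely many architectures, so some labeling of $Y$ is not realized. ∎

### 5.2 Proof of Upper Bounds

Fix $R$ and $z$, and put $D=X\cup R$ and $B=\max|z|$. We say that a network *edits* $Y\subseteq X$ if it equals $z$ on $Y$ and vanishes on $D\setminus Y$. Networks that edit disjoint sets can be placed side by side and added.

Our second hidden layer consists of copies of the four-neuron selector
$$
\psi(F,H)=\sigma(F+H)+\sigma(F-H)-\sigma(F+B)-\sigma(F-B).
$$
It satisfies $\psi(0,H)=H-B$ for $H\ge0$, and $\psi(F,H)=0$ when $|F|\ge\max\{|H|,B\}$. Since $D$ is finite, we obtain the following.

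> **(S)** Suppose that the zero set of a function $F$ in $D$ is exactly $G\subseteq X$, and that $H=z+B$ on $G$. Then $\psi(MF,H)$ edits $G$ for all large $M$.

The difficulty is to find a small $F$ that vanishes on $G$ but at no other sample in $\operatorname{aff}(G)$. We take a generic shallow network and subtract its affine interpolant on $G$.

For an affinely independent set $G$ and $x\in\operatorname{aff}(G)$, let $\operatorname{supp}_G(x)$ be the set of points of $G$ at which $x$ has a nonzero barycentric coordinate. It has at least two elements unless $x\in G$.

**Lemma 5.4.** *Let $G_1,\dots,G_n\subseteq X$ be disjoint affinely independent sets, and let $h_1,\dots,h_s$ be affine functions with no zero on their union. Suppose that for every $i$ and every $x\in(D\cap\operatorname{aff}G_i)\setminus G_i$, some $h_a$ takes both signs on $\operatorname{supp}_{G_i}(x)$. Then a 3-layer network with hidden widths $s+2n$ and $4n$ edits $\bigcup_iG_i$.*

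*Proof.* After a small perturbation, no $h_a$ vanishes on $D$. Put $\chi_a(x)=\mathbf 1[h_a(x)>0]$ for $x\in D$. We now let $(h_1,\dots,h_s)$ vary over the nonempty open set of tuples of affine functions having these signs on $D$. Let $P=\sum_a\sigma(h_a)$, so that $P=\sum_a\chi_ah_a$ on $D$.

For each group $G$ and each $y\in G$, fix an affine function $\lambda_y$ equal to $1$ at $y$ and to $0$ on $G\setminus\{y\}$. Let $e_G$ vary over the affine functions that vanish on $G$, and define
$$
F_G=P-\sum_{y\in G}P(y)\lambda_y+e_G .
$$
Then $F_G=0$ on $G$. For fixed $x\in D\setminus G$,
$$
F_G(x)=\sum_a\Big(\chi_a(x)h_a(x)-\sum_{y\in G}\chi_a(y)h_a(y)\lambda_y(x)\Big)+e_G(x).\tag{7}
$$
The right side is a linear functional of $(h_1,\dots,h_s,e_G)$, defined on the whole vector space. We claim that it is not the zero functional.

If $x\notin\operatorname{aff}(G)$, some $e_G$ is nonzero at $x$. Otherwise the numbers $\lambda_y(x)$ are the barycentric coordinates of $x$. By hypothesis there are $a$ and $y\in\operatorname{supp}_G(x)$ with $\chi_a(y)\ne\chi_a(x)$. Substitute $h_a=\lambda_y$ into the right side of (7), and set all other arguments to zero. The value is $\lambda_y(x)(\chi_a(x)-\chi_a(y))\ne0$, which proves the claim.

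Finitely many hyperplanes cannot cover a nonempty open set. So one choice of the $h_a$ and the $e_G$ makes the zero set of each $F_G$ in $D$ exactly $G$. Let $H_G$ be an affine function equal to $z+B$ on $G$. By (S), $\sum_G\psi(MF_G,H_G)$ edits the union.

The first layer holds the $s$ neurons $\sigma(h_a)$, and one neuron for each of the $2n$ affine functions $F_G-P$ and $H_G$. One neuron suffices because an affine function $A$ equals $\sigma(A+C)-C$ on $D$ for large $C$. ∎

**Proof of the upper bound in Theorem 5.2.** For each $x\in R\cap\operatorname{aff}(X)$, join two points of $\operatorname{supp}_X(x)$ by an edge. This gives a graph on $X$ with at most $K-N$ edges. An optimal proper coloring has an edge between every two color classes, so it uses at most $\omega$ colors.

Encode the colors by distinct vectors in $\{\pm1\}^s$, where $s=\lceil\log\omega\rceil$. By affine independence, the $a$-th coordinate of this encoding extends from $X$ to an affine function $h_a$. Lemma 5.4 with $n=1$ gives a network with $s+6$ neurons. ∎

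For general $X$ we need many groups, and they must share the same $O(\log N)$ functions $h_a$. The next lemma provides these functions. Its first step is an approximate form of the radial isotropic position of Barthe [1998] and Forster [2002], which we prove for completeness.

**Lemma 5.5.** *Let $X'\subseteq X$ be a union of $k\ge1$ affinely independent sets. There are $s=\lceil5\log N\rceil$ affine functions, with no zero on $X'$, such that each sign pattern is shared by at most $3k$ points of $X'$.*

*Proof.* Replace each $x$ by $\hat x=(x,1)$, and extend the $k$ sets to bases $\mathcal B_1,\dots,\mathcal B_k$ of $\mathbb R^{d+1}$. For an invertible matrix $A$, let
$$
\Phi(A)=\sum_{i=1}^k\sum_{b\in\mathcal B_i}\ln\|Ab\|^2-k\ln\big((\det A)^2\big).
$$
By Hadamard's inequality, $\Phi$ is bounded below. Choose $A$ with $\Phi(A)\le\inf\Phi+1/20$, and put $u_b=Ab/\|Ab\|$.

For a unit vector $w$, let $C$ multiply $w$ by $1/\sqrt2$ and fix $w^\perp$. Then
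$$
-\frac1{20}\le\Phi(CA)-\Phi(A)=\sum_{i,b}\ln\Big(1-\frac{\langle u_b,w\rangle^2}2\Big)+k\ln2 .
$$
Using $\ln(1-t)\le-t$, we get
$$
\sum_{i,b}\langle u_b,w\rangle^2\le2k\ln2+\frac1{10}\le\frac{3k}2.
$$

Call $x,y\in X'$ *close* if $\langle u_{\hat x},u_{\hat y}\rangle\ge1/\sqrt2$. Taking $w=u_{\hat x}$ shows that each $x$ is close to at most $3k$ points, itself included.

For a standard Gaussian vector $\xi$, consider the affine function $x\mapsto\langle\xi,A\hat x\rangle$. It almost surely has no zero on $X'$. It gives $x$ and $y$ opposite signs with probability $\angle(u_{\hat x},u_{\hat y})/\pi$, which is at least $1/4$ unless they are close. With $s$ independent draws, the probability that some pair which is not close remains unseparated is at most $\binom N2(3/4)^s\le\binom N2N^{-2}<1$. ∎

A small remainder of $X$ will be handled by projecting to a line. The next lemma is the worst-case $O(\sqrt N)$ bound of Sohn et al. [2024], with a short proof through (S).

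**Lemma 5.6.** *If $Y\subseteq X$ and $|Y|\le k^2$, then a 3-layer network with at most $6k$ neurons edits $Y$.*

*Proof.* Let $t$ be a linear functional that is injective on $D$. Cover $t(D)$ by at most $k$ disjoint closed intervals, each containing at most $k$ values of $t(Y)$. The first layer consists of the at most $2k$ neurons $\sigma(t-\tau)$, where $\tau$ is an endpoint. Any function of $t$ that is affine on each interval agrees on these intervals with an affine combination of these neurons, by linear interpolation across the gaps.

For $1\le j\le k$, define $F_j$ and $H_j$ on each interval as follows. If the interval contains a $j$-th point $y$ of $Y$, set $F_j=t-t(y)$ and $H_j=z(y)+B$. Otherwise set $F_j=1$ and $H_j=0$. By (S), $\sum_j\psi(MF_j,H_j)$ edits $Y$, using $4k$ neurons in the second layer. ∎

We use two results on finite matroids.

- **Matroid union** (Nash-Williams and Edmonds; see Schrijver [2003, Chapter 42]). In a matroid on $X$ with rank function $r$, the largest union of $k$ independent sets has size $\min_{Y\subseteq X}\big(|X\setminus Y|+k\,r(Y)\big)$.
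- **Coloring two matroids** (Berger and Guo [2024, Theorem 1.4], extending Aharoni and Berger [2006]). Suppose a ground set is a union of $a$ independent sets of one matroid, and also of $b$ independent sets of another. Then it can be partitioned into at most $a+b$ sets that are independent in both.

**Proof of the upper bound in Theorem 5.1.** Let $k=\lceil\mu(X)\rceil$. Every $Y\subseteq X$ satisfies $|Y|\le k\,r(Y)$ or $|Y|\le k^2$. Apply matroid union to affine independence. It gives a union $X'$ of $k$ affinely independent sets with $|X\setminus X'|\le k^2$. Lemma 5.6 edits $X\setminus X'$ with at most $6k$ neurons.

Take $h_1,\dots,h_s$ from Lemma 5.5. The subsets of $X'$ whose points have pairwise distinct sign patterns are the independent sets of a partition matroid, and $3k$ of them cover $X'$. By the coloring theorem, $X'$ splits into at most $4k$ groups, each affinely independent and each with pairwise distinct sign patterns.

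Any two points of a group are separated by some $h_a$, so Lemma 5.4 applies. It edits $X'$ with at most $s+24k$ neurons. The sum of the two networks satisfies (1) and has at most $s+30k$ neurons. ∎

## 6 Extension to Deeper Networks

**Proposition 6.1.** *Theorems 5.1 and 5.2 hold for $m_L(X,K)$ for every $L\ge3$, with the same constants. In particular,*
$$
m_L(X,N)\ \le\ m_L(X,K)\ \le\ 120\,m_L(X,N)+\lceil5\log N\rceil ,
$$
*and $m_L(X,K)=\Theta\big(m_L(X,N)+\log N\big)$ for $K\ge2N$.*

*Proof.* The lower bounds in Section 5.1 hold at every depth, and $m_L\le m_3$. For the displayed upper bound, note that $4m_L(X,N)$ is an integer no smaller than $\mu(X)$. The last claim follows because $\log\omega\ge\frac12\log N$ when $K\ge2N$. ∎

Sohn et al. [2024, Remark 1] observe that fine-tuning is at least as hard as memorization. Proposition 6.1 gives a converse for each individual set. The logarithmic term is necessary by Theorem 5.2, and the assumption $L\ge3$ is necessary by Remark 2.

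## 7 Conclusion

We determined the cost of editing a given set of points against arbitrary retained data. With two layers and enough retained points, it is $3N$ neurons for every set. With three or more layers, it is of order $\mu(X)+\log N$, which ranges from $\log N$ for affinely independent points to $\sqrt N$ for collinear ones.

These results concern exact fitting and count neurons. They do not bound the magnitude of the weights or show that training finds the constructions. Our proof of the exact value $3N$ gives no explicit bound on $K$, and we leave open whether polynomially many retained points force $\Omega(N)$ neurons in two layers for every edited set.

## References

- R. Aharoni and E. Berger. The intersection of a matroid and a simplicial complex. *Trans. Amer. Math. Soc.* 358:4895–4917, 2006.
- M. Aprile, G. Averkov, M. Di Summa, and C. Hojny. The role of rationality in integer-programming relaxations. arXiv:2206.12253, 2022.
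- G. Averkov, S. Keil, and S. Weltge. The relaxation complexity of the standard simplex is logarithmic. arXiv:2606.11852, 2026.
- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 1998.
- E. B. Baum. On the capabilities of multilayer perceptrons. *J. Complexity* 4:193–215, 1988.
- E. Berger and H. Guo. Coloring the intersection of two matroids. arXiv:2407.09160, 2024.
- S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
- S. Dirksen, P. Finke, and M. Genzel. Memorization with neural nets: going beyond the worst case. arXiv:2310.00327, 2023.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 2002.
- V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Math. Program.* 154:407–425, 2015.
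- A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.
- J. Sohn, D. Kwon, S. An, and K. Lee. Memorization capacity for additive fine-tuning with small ReLU networks. *UAI*, 2024. arXiv:2408.00359.
- G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.
- X. Yang and Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.
- C. Yun, S. Sra, and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.
- J. O. Zhang, A. Sax, A. Zamir, L. Guibas, and J. Malik. Side-tuning: a baseline for network adaptation via additive side networks. *ECCV*, 2020.
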